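# Limits of Conjunctive Selection on Objects with Probabilistic Attributes

Claude

*Autonomous unpublished manuscript*

To select objects with a conjunctive query, a system needs the probability that an object's uncertain attributes contain all $n$ query terms. For independent attributes, Nuray-Turan, Kalashnikov, Mehrotra, and Yu compute it at a cost that is linear in the number of attributes but carries a factor $2^n$. We study how far this factor can be reduced. First, for every $d\ge100$ and all large $n$, we construct an object with $dn$ attributes, each with at most $d+1$ values, for which every monotone arithmetic circuit needs $(2-9/\sqrt d)^n$ multiplications, even to be correct within an arbitrary finite factor. Second, for unrestricted algorithms we prove an equivalence. The exact probability can be computed in time $c^n$ times a polynomial if and only if the satisfying assignments of depth-two majority circuits can be counted in such time. The same holds for finding an $F_\alpha$-optimal answer on a one-object database. Finally, we show that lists of at most three values allow the base $7^{1/3}<1.913$, and that for arbitrary lists the probability has a fully polynomial randomized approximation scheme.

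Categories and Subject Descriptors: H.2.4 [Database Management]: Systems—*Query processing*; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: AND Query, Probabilistic Data, Lower Bounds, Majority Circuits, Permanent

## 1. INTRODUCTION

Speech recognizers and extraction tools often describe an attribute by a list of alternatives with probabilities. Nuray-Turan et al. [2012] answer selection queries on such data in two stages. The first finds the probability that each object satisfies the query. The second chooses a set of objects with high expected $F_\alpha$-measure.

For an AND query with $n$ terms, their Theorem 3 handles an object with $m$ independent attributes in $O(m)$ operations when $n$ is constant. With the dependence on $n$ made explicit, the cost is $O(mn2^n)$. Their optimizations avoid this cost for common placements of the terms among the attributes, but they leave the worst case unchanged. This raises the question: *Does the factor $2^n$ belong to the algorithm or to the problem?*

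When $m=n$ the probability is a permanent, so the problem is #P-hard [Valiant 1979] and has no small monotone circuits [Jerrum and Snir 1982]. These facts do not settle the question. The monotone bound needs lists that contain all $n$ terms, whereas lists in applications are short. Also, #P-hardness says nothing about the base of the exponential.

We assume independent attributes throughout and let $n$ grow. Our **main contributions** are:

- An unconditional lower bound of $(2-9/\sqrt d)^n$ for monotone arithmetic circuits, for $d\ge100$ and large $n$. It uses $dn$ lists of at most $d+1$ values. The model includes the algorithm above (Section 3).
- A proof that exact evaluation, optimal selection on one object, and model counting for depth-two majority circuits have the same exponential complexity. This is an equivalence, and gives a time lower bound only if the counting problem is hard (Section 4).
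- An exact algorithm with base $7^{1/3}$ for lists of at most three values (Section 5.1).
- A randomized algorithm for arbitrary lists that achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$ (Section 5.2).

Section 2 fixes the notation, and Sections 3 to 5 contain the proofs. We discuss earlier work in Section 6 and open questions in Section 7.

## 2. PRELIMINARIES

We define the problem in Section 2.1, recall two basic solutions in Section 2.2, and give an example in Section 2.3.

### 2.1 Notation and Problem Definition

An object $O$ has independent attributes $a_1,\dots,a_m$, and the query is $Q=q_1\wedge\dots\wedge q_n$. Let $p_{ij}=\mathbb P(a_i=q_j)$. Values that are not query terms are merged into one, with probability $p_{i0}=1-\sum_{j\ge1}p_{ij}$. The *width* of an attribute is the number of query terms on its list. We study

$$Z=\mathbb P(\text{every } q_j \text{ is the value of some } a_i).$$

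Probabilities are rationals written in binary, and $L\ge m,n$ is the input length.

If the database contains only $O$, the possible answers are $\{O\}$ and $\emptyset$. Under the conventions of Nuray-Turan et al. [2012], the correct one has $F_\alpha=1$ and the other has $F_\alpha=0$. Their expected qualities are therefore $Z$ and $1-Z$, for every $\alpha$.

### 2.2 Basic Solutions

The *generating-polynomial algorithm* [Nuray-Turan et al. 2012, Theorem 3] multiplies the factors $p_{i0}+\sum_jp_{ij}q_j$ under the rule $q_j^2=q_j$. It returns the coefficient of $q_1\cdots q_n$. For width at most $d$ it uses at most $m(d+1)2^n$ multiplications.

Alternatively, inclusion–exclusion over the missing terms gives

$$Z=\sum_{x\in\{0,1\}^n}(-1)^{|x|}\prod_{i=1}^m\Big(1-\sum_{j=1}^np_{ij}x_j\Big),\tag{1}$$

where $|x|=\sum_jx_j$. If $p_{ij}=u_{ij}/D_i$ with integers $u_{ij}$ and $D_i$, then computing $Z$ amounts to computing the integer

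$$M=Z\prod_iD_i=\sum_x(-1)^{|x|}\prod_i(D_i-u_i\cdot x).\tag{2}$$

### 2.3 Running Example

**Example 2.3.1.** Let $Q=\textit{cat}\wedge\textit{hat}$, and let $O$ have the following lists.

| Attribute | Alternatives |
|---|---|
| $a_1$ | cat 0.5; hat 0.3; mat 0.2 |
| $a_2$ | hat 0.6; cat 0.2; bat 0.2 |
| $a_3$ | cat 0.5; cap 0.5 |

The widths are 2, 2, and 1. Eq. (1) gives $Z=1-0.2-0.28+0.02=0.54$, so $\{O\}$ is the optimal answer. □

## 3. LOWER BOUND FOR MONOTONE EVALUATION

Fix the lists of an object. A *monotone circuit* has binary addition and multiplication gates. Its inputs are positive constants and the probabilities of the listed values, including each $p_{i0}$. The circuit may depend arbitrarily on the lists. The generating-polynomial algorithm is such a circuit, however its factors are ordered or grouped.

A circuit $C$ *approximates* $Z$ if there is a finite $\kappa$ such that $Z/\kappa\le C\le\kappa Z$ for all probability distributions on the lists. The factor $\kappa$ may depend on the lists. Section 3.1 describes what one multiplication can accomplish, and Section 3.2 constructs lists on which this is very little.

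### 3.1 Role of a Single Multiplication

A *placement* is an injective map $\sigma$ from terms to attributes such that $q_j$ is on the list of $a_{\sigma(j)}$. A *split* consists of a partition of the terms into possibly empty sets $S_1,S_2,S_3$, each of size at most $n/2$, together with disjoint sets of attributes $I_1,I_2,I_3$. It *covers* $\sigma$ if $\sigma(S_k)\subseteq I_k$ for $k=1,2,3$.

The next lemma uses the parse-tree method of Jerrum and Snir [1982].

**Lemma 1.** Suppose that $n\ge2$ and that a placement exists. If a monotone circuit with $t$ multiplications approximates $Z$, then some family of at most $t$ splits covers all placements.

**Proof.** Let $R(y)=\sum_\sigma\prod_jy_{\sigma(j)j}$, summed over placements. In the polynomial $C$, substitute $1$ for each $p_{i0}$ and $y_{ij}$ for each other $p_{ij}$. Let $C_*$ be the nonzero homogeneous part of lowest degree, and let $e$ be that degree.

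For $y\ge0$ and small $\eta>0$, the numbers $p_{ij}=\eta y_{ij}$ and $p_{i0}=1-\eta\sum_jy_{ij}$ are valid probabilities. As $\eta\to0$,

$$Z/\eta^n\to R(y),\qquad C/\eta^e\to C_*(y).$$

Both limits are positive when all $y_{ij}=1$. Hence $e=n$, and $R/\kappa\le C_*\le\kappa R$ for all $y\ge0$.

We claim that $C_*$ and $R$ have the same monomials. Set the variables of one monomial of $C_*$ to 1 and all others to 0. Then $R>0$, so this monomial is divisible by a monomial of $R$. Both have degree $n$, so they coincide. Conversely, the same substitution for a monomial of $R$ gives $C_*>0$. Some monomial of $C_*$ thus uses only its variables, and by the first direction the two coincide.

To obtain a circuit for $C_*$, consider each addition whose inputs have different lowest degrees, and discard the input with the larger one. This is valid because nothing cancels. Every remaining gate is homogeneous.

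Each monomial of $C_*$ has a parse tree, obtained by following one input of every addition and both inputs of every multiplication. Start at the root, and move to a child of degree greater than $n/2$ for as long as one exists. The walk stops at a multiplication gate $v$. This writes the monomial as a product of three monomials of degree at most $n/2$: one from each input of $v$, and one from the rest of the tree.

For a fixed $v$, collect the monomials that arise in these three positions into sets $\mathcal M_1,\mathcal M_2,\mathcal M_3$. By exchanging subtrees, every product of one member of each set is a monomial of $R$. Such a product contains every term exactly once, so all members of $\mathcal M_k$ involve the same set $S_k$ of terms. It contains no attribute twice, so the sets $I_k$ of attributes occurring in $\mathcal M_k$ are disjoint. This split covers every placement whose walk stops at $v$. □

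### 3.2 Constructing a Hard Object

**Theorem 1.** For every integer $d\ge100$ and all sufficiently large $n$, there are $dn$ lists of width at most $d$ for which every monotone circuit that approximates $Z$ has at least $(2-9/\sqrt d)^n$ multiplications.

**Proof.** Give each of $m=dn$ attributes $d$ slots. Fill the $d^2n$ slots uniformly at random, subject to each term occupying exactly $d^2$ slots. The list of an attribute consists of the terms in its slots and one non-query value.

*Step 1: every partition divides the lists.* Fix a partition $S_1,S_2,S_3$ with $\beta_k=|S_k|/n\le1/2$. Let $X_{ik}$ be the number of slots of $a_i$ that hold a term of $S_k$, and let $Y_i=\max_kX_{ik}/d$.

Suppose first that the slots receive labels $k$ independently, with probabilities $\beta_k$. Then $\mathbb EX_{ik}\le d/2$ and $\sum_k\operatorname{Var}X_{ik}\le d$, so

$$\mathbb EY_i\le\frac12+\frac1d\Big(\sum_k\operatorname{Var}X_{ik}\Big)^{1/2}\le\frac12+\frac1{\sqrt d}.$$

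By Hoeffding's inequality, the bound

$$\frac1m\sum_iY_i\le\frac12+\frac2{\sqrt d}\tag{3}$$

fails with probability at most $e^{-2m/d}=e^{-2n}$.

The actual labels have this distribution conditioned on each label occurring exactly its expected number of times. This outcome is a mode of the multinomial distribution, so its probability is at least $(d^2n+1)^{-2}$. There are at most $3^n$ partitions, and $3^n(d^2n+1)^2e^{-2n}<1$ for large $n$. We can therefore fix a filling for which (3) holds for all of them.

*Step 2: placements are plentiful.* Let each term independently choose one of its $d^2$ slots uniformly at random. For each pair of slots in one attribute that hold different terms, call it a bad event if both are chosen. There are at most $nd^3/2$ bad events. Each has probability $d^{-4}$ and shares a term with at most $2d^3$ others.

Put $z=2d^{-4}$. Then $z(1-z)^{2d^3}\ge z(1-4/d)\ge d^{-4}$, which is the hypothesis of the Lovász Local Lemma [Alon and Spencer 2000, Lemma 5.1.1]. Hence no bad event occurs, and the choices form a placement, with probability at least

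$$(1-z)^{nd^3/2}\ge(1-1/d)^n.\tag{4}$$

*Step 3: one split covers few placements.* Fix a split. For $j\in S_k$, let $\varphi_j$ be the fraction of the slots of $q_j$ that lie in attributes of $I_k$. Since the $I_k$ are disjoint,

$$\frac1n\sum_j\varphi_j=\frac1{d^2n}\sum_k\sum_{i\in I_k}X_{ik}\le\frac1m\sum_iY_i.$$

By (3) and the inequality of arithmetic and geometric means, the choices form a placement covered by this split with probability at most $\prod_j\varphi_j\le(1/2+2/\sqrt d)^n$.

By Lemma 1 and (4), the number of multiplications is at least

$$\left(\frac{1-1/d}{1/2+2/\sqrt d}\right)^n\ge\left(2-\frac2d-\frac8{\sqrt d}\right)^n\ge\left(2-\frac9{\sqrt d}\right)^n.\qquad\square$$

The generating-polynomial algorithm uses $O(d^2n2^n)$ operations on these objects. Thus no monotone method achieves one base below 2 for all constant list lengths.

## 4. UNRESTRICTED EXACT EVALUATION

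We now allow arbitrary algorithms. Section 4.1 defines three problems, and Sections 4.2 to 4.4 prove them equivalent.

### 4.1 Three Problems

A *majority gate* is a test $[w\cdot x\ge\theta]$ with integer weights written in unary. Negative weights are allowed. A *depth-two majority circuit* applies one such gate to the outputs of other such gates on $x\in\{0,1\}^n$. Its size $s$ is the sum of $n$, the number of gates, and the absolute values of all weights. Its *bottom fan-in* is the largest number of variables with nonzero weight in a bottom gate.

For $d\in\{1,2,\dots,\infty\}$ we consider:

- **Prob**$_d$: compute $Z$ for an object whose attributes have width at most $d$.
- **Select**$_d$: return an answer of maximum expected $F_\alpha$ on a database consisting of one such object.
- **Count**$_d$: count the inputs accepted by a depth-two majority circuit of bottom fan-in at most $d$.

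All reductions below are deterministic polynomial-time Turing reductions. To preserve the base of the exponential, they cannot spend a new query term on each gate.

### 4.2 From Circuits to Attributes

An attribute contributes only an affine factor to Eq. (2). We show that, modulo a suitable prime, a product of such factors can imitate any function of a linear form with small range.

We use Weil's bound [Lidl and Niederreiter 1997, Theorem 5.41]. Let $\chi$ be a multiplicative character of $\mathbb F_\rho$ of order $r>1$. Let $f$ be a monic nonconstant polynomial that is not an $r$-th power and has $k$ distinct roots. Then $|\sum_{c\in\mathbb F_\rho}\chi(f(c))|\le(k-1)\sqrt\rho$.

**Lemma 2.** Let $r$ and $\rho$ be primes with $r\mid\rho-1$ and $\rho\ge(s+2)^2$. Let $\gamma$ generate $\mathbb F_\rho^*$, and let $\zeta=\gamma^{(\rho-1)/r}$. For every $h:\{0,\dots,s\}\to\mathbb F_r$ one can find, in time polynomial in $\rho$, integers $0\le e_c<\rho$ such that

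$$\prod_{c=s+1}^{\rho-1}(c-t)^{e_c}\equiv\zeta^{h(t)}\pmod\rho\qquad\text{for }t=0,\dots,s.\tag{5}$$

**Proof.** For $y\in\mathbb F_\rho^*$ let $\lambda(y)=\log_\gamma y\bmod r$, so that $y^{(\rho-1)/r}=\zeta^{\lambda(y)}$. We claim that the vectors $(\lambda(c-t))_{t=0}^s$, for $s<c<\rho$, span $\mathbb F_r^{s+1}$.

Otherwise some nonzero $b\in\{0,\dots,r-1\}^{s+1}$ is orthogonal to all of them. The polynomial $f(X)=\prod_t(X-t)^{b_t}$ is nonconstant and is not an $r$-th power. The character $\chi(y)=\exp(2\pi\mathrm i\lambda(y)/r)$ satisfies $\chi(f(c))=1$ for $s<c<\rho$. Weil's bound then gives $\rho-2(s+1)\le s\sqrt\rho$. However, $\rho-s\sqrt\rho=\sqrt\rho(\sqrt\rho-s)\ge2(s+2)$, a contradiction.

Gaussian elimination therefore finds $e'_c\in\{0,\dots,r-1\}$ with $\sum_ce'_c\lambda(c-t)=h(t)$ in $\mathbb F_r$ for all $t$. Take $e_c=e'_c(\rho-1)/r$. □

**Lemma 3.** Count$_d$ on $n$ variables reduces to Prob$_d$ on $n$ terms.

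**Proof.** Let the circuit have size $s$. Write its output as $[H(x)\ge\theta]$, where $H(x)=\sum_gv_g\,g(x)$ is a sum over the bottom gates. Fix primes $r>(s+2)^2$ and $\rho\equiv1\pmod r$, and take $\zeta$ as in Lemma 2. For each $k\in\{0,\dots,r-1\}$ we build an object whose integer (2) satisfies

$$M\equiv\sum_x\zeta^{kH(x)}\pmod\rho.\tag{6}$$

Consider a bottom gate $g=[w\cdot x\ge\theta_g]$. Let $\nu=\sum_{j:w_j<0}|w_j|$, so that $\ell(x)=w\cdot x+\nu$ lies in $\{0,\dots,s\}$. For $s<c<\rho$, define an attribute by

$$u_j=w_j\bmod\rho\in\{0,\dots,\rho-1\},\qquad D=c-\nu+n\rho.$$

The probabilities $u_j/D$ are valid because $\sum_ju_j<D$. The width is at most $d$, and $D-u\cdot x\equiv c-\ell(x)\pmod\rho$.

Apply Lemma 2 to $h(t)=kv_g[t-\nu\ge\theta_g]$, and take $e_c$ independent copies of this attribute for each $c$. By (5), their factors in (2) multiply to $\zeta^{kv_gg(x)}$ modulo $\rho$. Do this for every bottom gate.

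Finally, for each $j$ add an attribute of width one that equals $q_j$ with probability $2/(\rho+1)$. Its factor is $\rho+1-2x_j\equiv(-1)^{x_j}$. These factors cancel the sign in (2), which proves (6). The object has at most $n+s\rho^2$ attributes.

The element $\zeta$ has order $r$. Inverting the discrete Fourier transform (6) thus gives, modulo $\rho$, the number of $x$ with each value of $H(x)\bmod r$. Since $|H(x)|\le s$ and $r>2s$, this residue determines $H(x)$. We obtain the number of accepted inputs modulo $\rho$.

By the Chinese remainder theorem, $n+1$ distinct primes $\rho$ suffice. To find them, go through the primes $r>(s+2)^2$ in increasing order, and for each take the least prime $\rho\equiv1\pmod r$. Linnik's theorem [Linnik 1944] gives $\rho\le r^{O(1)}$. Each $\rho$ arises from at most $\log_2\rho$ values of $r$. There are $\Omega(X/\log X)$ primes below $X$, so the search ends with all primes polynomial in $s$. □

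### 4.3 From Attributes to Circuits

**Lemma 4.** Prob$_d$ on $n$ terms reduces to Count$_d$ on $n$ variables.

**Proof.** We may take $\prod_iD_i\le2^L$, so it suffices to compute $M$ modulo each of the first $L+1$ odd primes. Fix such a prime $\rho$ and a generator $\gamma$ of $\mathbb F_\rho^*$. Let $B=(m+n)\rho$. On $\mathbb F_\rho$, define $\psi(y)=\log_\gamma y\in\{0,\dots,\rho-2\}$ for $y\ne0$, and $\psi(0)=B$. Put

$$\ell_i(x)=\sum_j(u_{ij}\bmod\rho)x_j,\qquad H(x)=\frac{\rho-1}2|x|+\sum_i\psi(D_i-\ell_i(x)).$$

Modulo $\rho$, the summand of $x$ in (2) equals $\gamma^{H(x)}$ if $H(x)<B$, and equals zero otherwise.

Every integer function $f$ on $\{0,\dots,n\rho\}$ satisfies

$$f(\ell)=f(0)+\sum_{t=1}^{n\rho}(f(t)-f(t-1))\,[\ell\ge t].$$

Hence $H$ is a constant plus a combination of the gates $[\ell_i(x)\ge t]$ and $[x_j\ge1]$, with polynomially bounded integer coefficients. Each test $[H(x)\ge h]$ is therefore a polynomial-size instance of Count$_d$. Solving these instances for $h=0,\dots,B$ and taking differences gives the number of $x$ with $H(x)=h$ for every $h<B$. This determines $M\bmod\rho$. □

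### 4.4 From Probabilities to Optimal Answers

**Lemma 5.** Prob$_d$ on $n$ terms reduces to Select$_d$ on $n+1$ terms.

**Proof.** For each $j$, add an attribute of width one that equals $q_j$ with probability $1-z$. This multiplies the summand of $x$ in (1) by $z^{|x|}$. The new probability $Z(z)$ is thus a polynomial of degree at most $n$, and $Z(1)=Z$. By interpolation, it suffices to find $Z(z)$ at $z=k/(4n(n+1))$ for $k=1,\dots,n+1$. At these points $Z(z)\ge1-nz\ge3/4$.

For rational $y\in(1/2,1]$, add a new term and an attribute of width one that equals it with probability $1/(2y)$. The query now holds with probability $Z(z)/(2y)$. If $\{O\}$ is an optimal answer then $Z(z)\ge y$, and if $\emptyset$ is an optimal answer then $Z(z)\le y$. Since $Z(z)$ has a known denominator with polynomially many bits, bisection on $y$ determines it exactly. □

**Theorem 2.** Let $d\in\{1,2,\dots,\infty\}$ and $c\ge1$. If one of Prob$_d$, Select$_d$, and Count$_d$ can be solved in time $c^n$ times a polynomial in the input length, then so can the other two.

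**Proof.** Select$_d$ reduces to Prob$_d$ by comparing $Z$ with $1/2$. Together with Lemmas 3 to 5, this reduces each problem to each of the others and increases $n$ by at most one. □

**Remark 1.** Clauses and conjunctions are majority gates. An exact algorithm with base $c<2$ for arbitrary lists would therefore count the solutions of CNF formulas with the same base, whatever the width and number of their clauses. Already for lists of four values, it would count the assignments that satisfy at least a given number of clauses of an arbitrary 3-CNF formula. □

## 5. WHERE IMPROVEMENT IS POSSIBLE

We give two algorithms that avoid the factor $2^n$. The first is exact but needs very short lists. The second is approximate and handles all lists.

### 5.1 Lists of Three Values

This algorithm combines branching with the matrix-multiplication method of Williams [2005].

**Theorem 3.** If every list has at most three values, then $Z$ can be computed exactly in time $7^{n/3}L^{O(1)}$.

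**Proof.** An attribute of width three has $p_{i0}=0$. Its factor in (2) therefore vanishes when its three variables all equal 1. Greedily choose a maximal family of such attributes with pairwise disjoint triples of terms, and let $t$ be its size. Enumerate the $7^t$ assignments to these triples in which no triple is all ones.

By maximality, every factor now involves at most two unassigned variables. Divide the unassigned variables into three groups of size at most $b=\lceil n/3\rceil-t$. Assign each factor, and each sign $(-1)^{x_j}$, to a pair of groups containing its unassigned variables. The remaining sum has the form

$$\sum_{y_1,y_2,y_3}A_1(y_1,y_2)A_2(y_2,y_3)A_3(y_3,y_1)=\operatorname{tr}(A_1A_2A_3).$$

The matrices have dimensions at most $2^b$ and integer entries with polynomially many bits. The algorithm of Strassen [1969] computes the trace in time $7^bL^{O(1)}$. Finally, $7^t7^b=O(7^{n/3})$. □

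### 5.2 Relative Approximation

Sampling the attributes estimates $Z$ with small additive error. For a long conjunction, however, $Z$ can be exponentially small, and ranking objects then calls for relative error. We obtain it by replacing the alternating sum (1) with the integral of a positive function.

If no placement exists then $Z=0$, and a bipartite matching computation detects this. Assume from now on that a placement with all $p_{\sigma(j)j}>0$ exists. In particular $m\ge n$. Define

$$T_i(t)=p_{i0}+\sum_jp_{ij}t_j,\qquad g(t)=\frac{\partial^n}{\partial t_1\cdots\partial t_n}\prod_{i=1}^mT_i(t).$$

The polynomial $g$ has nonnegative coefficients and degree at most $m-n$.

**Lemma 6.** We have $Z=\int_{[0,1]^n}g(t)\,dt$. For $t>0$, the number $(m-n)!\,g(t)$ is the permanent of an explicit nonnegative $m\times m$ matrix. Moreover, $g$ is positive and log-concave on $t>0$.

**Proof.** Let $N_j$ be the number of attributes equal to $q_j$. By independence, $\prod_iT_i(t)=\mathbb E\prod_jt_j^{N_j}$. The derivative of $t^N$ integrates over $[0,1]$ to 1 if $N\ge1$, and to 0 if $N=0$. This proves the first claim.

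Let $c_j=(p_{ij})_i$ and $v=(T_i(t))_i$ be column vectors, and let $k=m-n$. The product rule gives

$$k!\,g(t)=\operatorname{per}(c_1,\dots,c_n,\underbrace{v,\dots,v}_{k})>0.$$

Since $v$ is affine in $t$, it suffices to prove log-concavity in $v$. For $k\le1$ the permanent is affine in $v$, so assume $k\ge2$.

Alexandrov's inequality [van Lint and Wilson 2001, Chapter 12] states that

$$\operatorname{per}(A,v,w)^2\ge\operatorname{per}(A,v,v)\operatorname{per}(A,w,w)$$

for every nonnegative $m\times(m-2)$ matrix $A$, nonnegative $v$, and real $w$. Let $A$ consist of $c_1,\dots,c_n$ and $k-2$ copies of $v$. Let $G(\tau)$ be the permanent above with all $k$ copies of $v$ replaced by $v+\tau w$. Then $G'(0)=k\operatorname{per}(A,v,w)$ and $G''(0)=k(k-1)\operatorname{per}(A,w,w)$. Hence $G(0)G''(0)\le G'(0)^2$, as required. □

**Example 5.2.1.** In the running example $g(t)=0.27+0.36t_1+0.18t_2$, whose integral over the unit square is $0.54$. □

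We integrate $g$ with the grid walk of Applegate and Kannan [1991]. We give the details because $g$ itself can only be approximated. Three known results are needed.

- **(A)** The permanent of a nonnegative rational matrix can be estimated within a factor $1\pm\eta$, with probability at least $1-\eta$, in time polynomial in the input length and $1/\eta$ [Jerrum et al. 2004].
- **(B)** Let $\mu$ have a log-concave density on a convex body of diameter $\Delta$. If measurable sets $U_1,U_2,U_3$ partition the body and $\operatorname{dist}(U_1,U_2)\ge b$, then $\mu(U_3)\ge(2b/\Delta)\min(\mu(U_1),\mu(U_2))$ [Lovász and Simonovits 1993].
- **(C)** A lazy reversible chain with conductance $\Phi$ and stationary distribution $\pi$, started at $z$, is within total variation distance $\eta$ of $\pi$ after $O(\Phi^{-2}\log(1/(\eta\pi(z))))$ steps [Sinclair and Jerrum 1989].

**Theorem 4.** For arbitrary lists and $0<\varepsilon<1$, a randomized algorithm running in time polynomial in $L$ and $1/\varepsilon$ returns, with probability at least $3/4$, a number between $(1-\varepsilon)Z$ and $(1+\varepsilon)Z$.

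**Proof.** *Discretization.* Let $\delta=1/\lceil10m/\varepsilon\rceil$ and $K=\delta^{-2}$. On $[0,1]^n$ define $f(t)=g(t_1+\delta,\dots,t_n+\delta)$. This function is log-concave and nondecreasing in each coordinate. By the bound on the degree of $g$,

$$Z\le\int_{[0,1]^n}f\le\int_{[0,1+\delta]^n}g\le(1+\delta)^mZ.$$

Divide the cube into cells of side $1/K$, and name each cell by its top corner $z\in\{1/K,\dots,1\}^n$. Within a cell, each $t_j+\delta$ varies by a factor of at most $1+\delta$. So $f$ varies by a factor of at most $(1+\delta)^m\le e^{\varepsilon/10}<2$. With $V=\sum_zf(z)$, we get

$$Z\le K^{-n}V\le e^{\varepsilon/5}Z.\tag{7}$$

*Sampling.* Assume for now that $f$ can be evaluated exactly. From $z$, move to each grid neighbor $z'$ with probability $\frac1{4n}\min(1,f(z')/f(z))$, and otherwise stay. This chain is lazy and reversible, with $\pi(z)=f(z)/V$.

Let $U$ be a set of cells. Apply (B), with density $f$, to the union of these cells and its outer $b$-neighborhood in the cube, and let $b\to0$. Each cell $z$ has mass at least $K^{-n}f(z)/2$. Hence the integral of $f$ over the facets separating $U$ from its complement is at least

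$$n^{-1/2}K^{-n}V\min(\pi(U),1-\pi(U)).$$

The facet between neighbors $z$ and $z'$ has area $K^{1-n}$, and by monotonicity $f\le\min(f(z),f(z'))$ on it. Summing over these facets gives $\Phi\ge1/(4n^{3/2}K)$. Also $\pi(1,\dots,1)\ge K^{-n}$. By (C), the chain started at $(1,\dots,1)$ mixes in polynomial time. The same argument applies when some coordinates are fixed to 1.

*Summation.* Let $V_j$ be the sum of $f(z)$ over the grid points with $z_{j+1}=\dots=z_n=1$. Then $V_0=f(1,\dots,1)$ and $V_n=V$. The ratio $V_{j-1}/V_j$ is the stationary probability that $z_j=1$ for the chain on the first $j$ coordinates. By monotonicity it is at least $1/K$.

By Hoeffding's inequality, polynomially many independent runs estimate all $n$ ratios within factors $e^{\pm\varepsilon/(10n)}$, with probability at least $0.9$. By (A), we can estimate $V_0$ within a factor $e^{\pm\varepsilon/10}$ with probability at least $0.95$. This gives $V$ within a factor $e^{\pm\varepsilon/5}$, which is sufficient by (7).

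*Approximate evaluation.* Let $J$ be the total number of steps in all runs. At each step, estimate $f(z)$ and $f(z')$ afresh by Lemma 6 and (A). This changes the distribution of that step by $O(\eta)$ in total variation. If $\eta$ is a sufficiently small constant multiple of $1/J$, the actual runs can be coupled to agree with the ideal ones with probability at least $0.95$. The total failure probability is below $1/4$. □

## 6. RELATED WORK

The closest work is that of Nuray-Turan et al. [2012], which supplies the model and the generating-polynomial algorithm. Our results concern growing $n$ and are consistent with its linear bound for fixed queries. The dichotomy of Dalvi and Suciu [2007] and the compilation lower bounds of Beame et al. [2013] fix the query and let the data grow. In that regime the present problem is easy.

For $m=n$, Eq. (1) is the permanent formula of Ryser [1963]. Jerrum and Snir [1982] proved that the permanent needs $n(2^{n-1}-1)$ monotone multiplications, and Lemma 1 follows their use of lowest-degree parts and parse trees. Exponential compilation bounds for sparse instances have been derived from expanders [Bova et al. 2014]. Theorem 1 obtains a base approaching 2 for the present problem, with constant list length and linearly many attributes.

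Removing negative weights by modular arithmetic goes back to Valiant [1979]. Turning products into sums by discrete logarithms is a technique of Beame et al. [1986]. Cygan et al. [2016] proved base-preserving equivalences between CNF satisfiability and several set problems. Chen [2018] showed that a base below 2 for satisfiability of polynomial-size depth-two majority circuits would extend to depth-two threshold circuits with arbitrary weights.

We do not assume the Strong Exponential Time Hypothesis. A subexponential algorithm for 3-SAT has been announced, and Majdoddin [2026] discusses it and extends it to Max-$k$-SAT of bounded width and density. Theorem 2 holds regardless of such progress. We know of no published algorithm with base below 2 for Count$_\infty$.

When every attribute is uniform on two query terms, $Z$ counts sink-free orientations of a graph, which Bubley and Dyer [1997] approximate. The case $m=n$ of Theorem 4 is the theorem of Jerrum et al. [2004], which we use as a subroutine. The closest idea to our proof is due to Barvinok [2008]. He writes the number of contingency tables as an integral of permanents and then integrates a log-concave approximation to the integrand. In Lemma 6 the permanent is itself log-concave, so no such approximation is needed.

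## 7. CONCLUSIONS AND FUTURE WORK

We have studied the factor $2^n$ in the evaluation of AND queries over independent probabilistic attributes. For monotone circuits, the best possible base tends to 2 as the list length grows. For unrestricted exact algorithms, the achievable bases are exactly those of model counting for depth-two majority circuits. Lists of three values allow a smaller base, and randomized approximation removes the exponential altogether.

Two questions remain open. Theorem 1 does not decide whether exact monotone evaluation needs $2^{n-o(n)}$ operations for some fixed list length. Also, the polynomial in Theorem 4 has high degree, and a practical algorithm with the same guarantee would be valuable.
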